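# Removing the Aggregation Bias in Dynamic Discrete Choice Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation makes nested fixed-point estimation of dynamic discrete choice models affordable, at the price of a bias. With $n_s$ aggregated states and $n_a$ actions, Geng, Nassif and Manzanares (2023) bound this bias by $n_s^{-1/n_a}$. Their finite-sample bound is at best of order $N^{-1/(2n_a+2)}$ in the sample size $N$. We show that adding a fixed offset to the aggregated reward, computed from the same first-stage Q-function, removes the term in $n_s$ from the bias. The error becomes of order $\epsilon_V+\epsilon_\pi^2+N^{-1/2}$, plus a remainder $\tilde O(n_sn_a/N)$. Here $\epsilon_V$ and $\epsilon_\pi$ are the first-stage errors in the value function and the log choice probabilities. The bound requires neither a lower bound on cell probabilities nor a concave likelihood, and no estimator can improve its three leading terms. For the estimator without an offset, we determine the best bias that clustering on the Q-function can guarantee, which is of order $n_s^{-2/(n_a+1)}$.

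## 1 Introduction

A dynamic discrete choice model (DDM) explains observed actions as the choices of a forward-looking agent whose reward depends on an unknown structural parameter $\theta^*$. Nested fixed-point maximum likelihood estimation (NF-MLE; Rust, 1987) solves the agent's problem at every candidate parameter, which is infeasible on large state spaces.

Three lines of work are closest to ours.

(i) *Aggregation methods* run NF-MLE on a few cells of states, chosen by recursive partitioning (Barzegary and Yoganarasimhan, 2022) or by clustering an estimated Q-function (SAmQ; Geng et al., 2023). If the first stage has error $\epsilon_Q$, the main theorem for SAmQ gives, up to constants, logarithms and clustering error,
$$|\hat\theta-\theta^*|\lesssim n_s^{-1/n_a}+\epsilon_Q+\frac{1}{C_{uni}\sqrt N}.\tag{1}$$
Here $C_{uni}\le1/(n_sn_a)$ is the smallest cell-action probability. (The proof there controls the square of the left side. We compare with the stronger, printed form.) The theorem assumes full coverage and strong concavity, and relaxing both is left open.

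(ii) *Choice probability methods* (Hotz and Miller, 1993; Oguz and Bray, 2026) avoid repeated optimization by the agent. Their debiased versions are asymptotically root-$N$ consistent on rich state spaces (Adusumilli and Eckardt, 2019; Chernozhukov et al., 2022; van der Laan et al., 2025). These guarantees need growing sieves or estimates of further nuisance functions, such as Riesz representers.

(iii) *Inverse reinforcement learning* supplies Q-function estimates (Geng et al., 2020). Schlaginhaufen and Kamgarpour (2026) prove fast rates without coverage for linear rewards in unaggregated finite-horizon models.

We improve (1) in three ways. First, we add an offset to the aggregated reward. The dynamic program keeps its $n_s$ states, but the bias bound no longer requires fine cells. Second, we prove a sampling bound whose leading term is free of $n_s$, without full coverage or concavity. Third, we prove matching lower bounds. The table omits constants and logarithms, and both $\epsilon_V$ and $\epsilon_\pi$ are at most $2\epsilon_Q$.

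| Method | Bias | Sampling error | Rate with exact first stage |
|---|---|---|---|
| SAmQ, bound (1) | $n_s^{-1/n_a}+\epsilon_Q$ | $C_{uni}^{-1}N^{-1/2}$ | $N^{-1/(2n_a+2)}$ |
| New clustering, no offset | $n_s^{-2/(n_a+1)}+\epsilon_V+\epsilon_\pi^2$ | $N^{-1/2}+n_sn_a/N$ | $N^{-2/(n_a+3)}$ |
| Offset | $\epsilon_V+\epsilon_\pi^2$ | $N^{-1/2}+n_sn_a/N$ | $N^{-1/2}$ |

Several ingredients have precedents. The value part of the offset is reward shaping (Ng et al., 1999), which Bertsekas (2019) combined with aggregation for planning. Second-order dependence on choice probabilities appears in Aguirregabiria and Mira (2002) and Adusumilli and Eckardt (2019). The exponent $2/(n_a-1)$ in Theorem 5(b) is that of mutual-information quantization (Tal, 2015; Kartowsky and Tal, 2017). Theorem 4 uses the structure-agnostic formulation of Balakrishnan et al. (2023), also studied by Gu et al. (2026), and the random-sign mixtures of Robins et al. (2009).

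The rate $\epsilon_Q+N^{-1/2}$ can also be obtained by regressing first-stage Bellman differences on the reward model, in the spirit of Geng et al. (2020). That regression is first-order in $\epsilon_\pi$, and it inherits value errors that are constant on cells. Our estimator has neither defect.

## 2 Background

### 2.1 Dynamic Discrete Choice Models

The state space $\mathcal S$ is a measurable space, and there are $n_a\ge2$ actions. The transition kernel $P$ is unknown. The discount factor $\gamma\in[0,1)$ is known, and $H=1/(1-\gamma)$. The rewards $r_\theta(s,a)$, $\theta\in\Theta\subset\mathbb R^d$, are bounded by $R_{\max}$, and $\theta^*\in\Theta$.

Write $\operatorname{lse}(q)=\log(n_a^{-1}\sum_ae^{q_a})$. The factor $n_a^{-1}$ only shifts values by a constant. The agent's behavior satisfies
$$Q^*=r_{\theta^*}+\gamma PV^*,\qquad V^*=\operatorname{lse}Q^*,\qquad \pi^*=e^{Q^*-V^*}/n_a.\tag{2}$$
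We observe $N$ independent copies of $(S,A,S')$, where $S\sim\mu$, $A\sim\pi^*(\cdot|S)$ and $S'\sim P(\cdot|S,A)$.

A first stage, run on a separate sample, returns a bounded function $Q_1$. All our statements are conditional on that sample. Define $V_1,\pi_1$ from $Q_1$ as in (2), and set
$$\epsilon_V=\operatorname{osc}(V^*-V_1),\qquad\epsilon_\pi=\|\log(\pi^*/\pi_1)\|_\infty,\qquad\epsilon_Q=\|Q^*-Q_1\|_\infty,$$
where $\operatorname{osc}=\sup-\inf$.

### 2.2 State Aggregation

An aggregation $\Pi$ partitions $\mathcal S$ into at most $n_s$ cells. It may depend on the first stage. Put $X=\Pi(S)$, $X'=\Pi(S')$ and $Z=(X,A)$. Let $m$ be the law of $Z$, and write
$$m(x,a)=m(x)p(a|x),\qquad K(x'|z)=\mathbb P(X'=x'\mid Z=z).$$
We discard cells that neither $S$ nor $S'$ visits, and assume $m(x)>0$ for the rest.

For a function $f(S,A,S')$, let $\bar f(z)=\mathbb E[f\mid Z=z]$ and let $\hat f(z)$ be the corresponding sample average. The sample versions of $m$ and $K$ are $\hat m$ and $\hat K$. An average over an unobserved pair or cell is replaced by the value at an arbitrary fixed triple with that label.

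We regard functions of cells as functions of pairs, and write
$$mf=\sum_zm(z)f(z),\qquad pf(x)=\sum_ap(a|x)f(x,a),\qquad\langle f,f'\rangle=m(ff').$$
The norm of $L^j(m)$ is $\|\cdot\|_j$, and $|\cdot|$ is the Euclidean norm. Thus $p$ is the orthogonal projection onto functions of cells. Finally, $\operatorname{osc}_\Pi f$ is the largest oscillation of $f$ within a cell.

### 2.3 Nested Fixed-Point Maximum Likelihood Estimation

Given an aggregated reward $R_\theta(x,a)$, let $q^\theta$ solve
$$q^\theta=R_\theta+\gamma K\operatorname{lse}q^\theta.\tag{3}$$
Let $\pi^\theta$ be its softmax policy and let $L(\theta)=m\log\pi^\theta$. A maximizer of $L$ is denoted by $\tilde\theta$. Replacing $(R_\theta,K,m)$ by sample versions defines $\hat q^\theta$, $\hat\pi^\theta$, $\hat L$ and $\hat\theta$. Like Geng et al., we assume that the fixed point and the maximizer are computed exactly.

SAmQ corresponds to $R_\theta=\bar r_\theta$. Geng et al. describe their population model by conditioning on the cell alone, but their algorithm conditions on the cell and the action. We analyze the algorithm.

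## 3 Asymptotic Error and the Aggregation Residual

For a bounded function $Q_0$, define $V_0,\pi_0$ as in (2) and put $p_0(a|x)=\mathbb E[\pi_0(a|S)\mid X=x]$. We use the aggregated reward
$$R_\theta(x,a)=\mathbb E\big[r_\theta(S,A)-Q_0(S,A)+\gamma V_0(S')\,\big|\,Z=(x,a)\big]+\log\big(n_ap_0(a|x)\big).\tag{4}$$
The *offset* $R_\theta-\bar r_\theta$ does not depend on $\theta$, and it vanishes when $Q_0=0$.

**Definition 1 (Aggregation residual).** Let $g(x)=\mathbb E[(V^*-V_0)(S)\mid X=x]$. The aggregation residual is
$$b=R_{\theta^*}-\log(n_ap)-g+\gamma Kg.$$

If $b=0$, then $\log(n_ap)+g$ solves (3) at $\theta^*$, so the aggregated model is correctly specified. In general, $b$ controls the asymptotic error $\tilde\theta-\theta^*$.

Put $u=V^*-V_0-g\circ\Pi$ and $\ell=\log(\pi^*/\pi_0)$. Consider the laws of $S$ and of $S'$ given $Z=z$, for all $z$. Let $\tau$ be the largest distance, in total variation norm, from one of these laws to the set of measures of the form $f(\Pi(s))\mu(ds)$. Taking $f=0$ shows that $\tau\le1$.

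**Lemma 1.** We have
$$b=\iota+\mathbb E[u(S)-\gamma u(S')\mid Z],\qquad \iota:=\mathbb E[\ell\mid Z]+\log\mathbb E[e^{-\ell}\mid Z]\ge0 .$$
Consequently,
$$\|b\|_\infty\le2\tau\operatorname{osc}_\Pi(V^*-V_0)+\tfrac18\max_a\big(\operatorname{osc}_\Pi\ell(\cdot,a)\big)^2,\tag{5}$$
$$\|b\|_1\le\mathbb E|u(S)|+\mathbb E|u(S')|+\mathbb E\,\mathrm{KL}(\pi^*\|\pi_0)-\mathbb E\,\mathrm{KL}(p\|p_0).\tag{6}$$

Values enter at first order and choice probabilities at second order. The Q error of Geng et al. does not separate the two. For $Q_0=0$, the difference of divergences in (6) is the conditional mutual information $I(A;S\mid X)$.

## 4 DDM Estimation with a Small Aggregation Residual

The estimator has three steps.

- **Step 1.** Obtain $Q_1$ from a separate sample, and choose $Q_0$ and $\Pi$.
- **Step 2.** In one pass over the data, compute $\hat m$, $\hat K$, $\hat p_0$ and the sample version of the offset in (4).
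- **Step 3.** Run NF-MLE on the resulting $n_s$-state model.

### 4.1 Aggregation with an Offset

Our main proposal is $Q_0=Q_1$. By (5), *every* aggregation then satisfies
$$\|b\|_\infty\le2\tau\epsilon_V+\epsilon_\pi^2/2.\tag{7}$$
The cells must identify $\theta^*$, but they need not approximate $Q^*$.

### 4.2 Aggregation without an Offset

If NF-MLE is left unchanged, so that $Q_0=0$, then (5) suggests resolving values more finely than choice probabilities. Suppose $|Q_1|\le B$ with $B\ge1$, and let $k=\lfloor n_s^{1/(n_a+1)}\rfloor$. Cut $[-B,B]$ into $k^2$ equal intervals for $V_1(s)$. Cut $[-2B,2B]$ into $k$ equal intervals for each of the $n_a-1$ differences $Q_1(s,a)-Q_1(s,1)$. Aggregate states by the resulting boxes.

Then $\operatorname{osc}_\Pi V^*\le2B/k^2+\epsilon_V$ and $\operatorname{osc}_\Pi\ell(\cdot,a)\le8B/k+2\epsilon_\pi$. Since $k\ge n_s^{1/(n_a+1)}/2$, (5) gives
$$\|b\|_\infty\le80B^2n_s^{-2/(n_a+1)}+2\epsilon_V+\epsilon_\pi^2.\tag{8}$$

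## 5 Theory

The upper bounds hold for any $Q_0$ and $\Pi$. All proofs are in the supplements.

### 5.1 Asymptotic Analysis

We begin with the consequence of strong concavity used by Geng et al. We require it only for the aggregation at hand.

**Assumption 1.** For some $C_H>0$, $L(\tilde\theta)-L(\theta)\ge C_H|\theta-\tilde\theta|^2$ for all $\theta\in\Theta$.

**Theorem 1.** Under Assumption 1, $\;|\tilde\theta-\theta^*|\le H\|b\|_\infty/\sqrt{2C_H}$.

Suppose that $Q_0=0$ and that $Q^*$ is everywhere within $\varepsilon$ of its value at a cell representative. Then (5) gives $\|b\|_\infty\le4\varepsilon+2\varepsilon^2$. So the asymptotic error of SAmQ itself is $O(\varepsilon)$, where Theorem 1 of Geng et al. gives $O(\sqrt\varepsilon)$.

### 5.2 Non-Asymptotic Analysis

The first bound keeps the setting of Geng et al. and has explicit constants.

**Assumption 2.** The set $\Theta$ is finite, and $m(x)\min\{p(a|x),p_0(a|x)\}\ge C_{uni}$ for all $(x,a)$.

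For $Q_0=0$ this is their coverage condition. For $Q_0=Q_1$ it follows from theirs after multiplying $C_{uni}$ by $e^{-\epsilon_\pi}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $U\ge1$ bound $|r_\theta|$, $|Q_0|$ and $|q^\theta|$ for all $\theta$. Put $\Lambda_0=\log(6n_sn_a|\Theta|/\delta)$. If $NC_{uni}\ge12\Lambda_0$, then with probability at least $1-\delta$,
$$|\hat\theta-\theta^*|\le\frac{3H}{\sqrt{2C_H}}\left(\|b\|_\infty+16U\sqrt{\frac{\Lambda_0}{NC_{uni}}}\right).$$

For $Q_0=0$ one may take $U=H(R_{\max}+1)$.

Our main theorem drops both assumptions. Define the aggregated chain under observed behavior, its resolvent and its advantage operator by
$$T=Kp,\qquad G=(I-\gamma T)^{-1},\qquad\mathsf A=(I-p)G.$$

**Assumption 3 (Regularity).** The set $\Theta$ is compact and convex, with diameter at most $B$. The reward is twice continuously differentiable in $\theta$, and $|r_\theta|$, $|\nabla r_\theta|$, $\|\nabla^2r_\theta\|_{op}$ and $|Q_0|$ are at most $B$.

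**Assumption 4 (Occupancy).** The row vector $m$ satisfies $mG\le\Omega m$ entrywise.

This concerns only observed behavior and permits arbitrarily rare cells. It holds for every $\Pi$ with $\Omega=H$ if $\mu$ is stationary, and with $\Omega=\beta H$ if $P(\cdot|s,a)\le\beta\mu$ for all $(s,a)$. Full coverage implies it with $\Omega=H/C_{uni}$.

**Assumption 5 (Identification).** For some $\lambda\in(0,1]$, $\;\|\mathsf A(\bar r_\theta-\bar r_{\theta^*})\|_2^2\ge\lambda|\theta-\theta^*|^2$ for all $\theta\in\Theta$.

Let $\phi=\nabla r_{\theta^*}$, $\psi=\mathsf A\bar\phi$ and $J=m(\psi\psi^\top)$. For linear rewards $r_\theta=r_0+\phi^\top\theta$, Assumption 5 says only that the aggregated information matrix satisfies $J\succeq\lambda I$.

**Proposition 1.** Suppose rewards are linear and $\mu$ is stationary. Along any refining sequence of finite partitions that generates the $\sigma$-field of $\mathcal S$, $J$ converges to the Fisher information of the original choice likelihood.

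In this setting, if the original information is nonsingular, one fixed finite partition serves for all sample sizes and all target accuracies.

**Theorem 3 (Main theorem).** Let Assumptions 3–5 hold, and put
$$\Lambda=d\log(3N)+\log(20n_sn_a/\delta),\qquad\rho=n_sn_a\Lambda/N.$$
There is a constant $C$, depending only on $(B,\gamma,\Omega)$, such that with probability at least $1-\delta$,
$$|\hat\theta-\theta^*|\le\frac C\lambda\left(\|b\|_1+\sqrt{\frac{\log(2/\delta)}N}\right)+\frac C{\lambda^2}\big(\|b\|_2^2+\rho\big).$$
If Assumption 1 replaces Assumption 5, the bound is $C'\big(\|b\|_2+\sqrt{\log(2/\delta)/N}+\rho\big)$, where $C'$ also depends on $C_H$.

Since $b$ is bounded, (7) and (8) give the following.

**Corollary 1.** Under Assumptions 3–5, with $Q_0=Q_1$ and probability at least $1-\delta$,
$$|\hat\theta-\theta^*|\le\frac{C}{\lambda^2}\left(\tau\epsilon_V+\epsilon_\pi^2+\sqrt{\frac{\log(2/\delta)}N}+\frac{n_sn_a\Lambda}N\right).$$
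For $Q_0=0$ and the aggregation of Section 4.2, the same bound holds with $\tau\epsilon_V$ replaced by $\epsilon_V+n_s^{-2/(n_a+1)}$.

- The offset removes the bias–variance trade-off in (1). The number of cells appears only in the last term, which is at most $N^{-1/2}$ when $n_sn_a\Lambda\le\sqrt N$.
- The term $\tau\epsilon_V$ is a product of two errors, as for debiased estimators, although no Riesz representer is estimated.
- By (6), a bounded first stage need only be accurate on average.

### 5.3 Lower Bounds

The first lower bound applies to all estimators, whether or not they aggregate. The estimator may use $\mu$, the reward model and $Q_1$.

**Theorem 4.** Fix $\gamma\in(0,1)$. There is $c>0$ such that the following holds for all $N\ge1$ and $e_V,e_\pi\in[0,1]$. There exist $\mu$, a linear reward model with $n_a=2$ and $d=1$, a function $Q_1$, and a finite family of pairs $(\theta^*,P)$ such that:

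(a) Every member has $\epsilon_V\le e_V$ and $\epsilon_\pi\le e_\pi$. It satisfies Assumptions 3–5 for $Q_0=Q_1$ and every $\Pi$, with $B=3$, $\Omega=2H$ and $\lambda=1/32$.

(b) For every estimator $\check\theta$, some member satisfies
$$\mathbb P\big(|\check\theta-\theta^*|\ge c(e_V+e_\pi^2+N^{-1/2})\big)\ge1/4.$$

The second lower bound shows that no clustering can replace the offset.

**Theorem 5.** Let $Q_0=0$ and $\gamma\in(0,1)$. There is an absolute constant $c>0$ such that, for every $n_a\ge2$:

(a) There exist $\mu$, a linear reward model and a function $Q$ with the following property. For every $\Pi$ with at most $n_s$ cells, some $(\theta^*,P)$ with $Q^*=Q$ has
$$|\tilde\theta-\theta^*|\ge c\gamma n_a^{-2}n_s^{-2/(n_a+1)}.$$

(b) There is a single model in which every such $\Pi$ has $|\tilde\theta-\theta^*|\ge cn_a^{-2}n_s^{-2/(n_a-1)}$.

In both cases, Assumptions 3–5 hold with constants independent of $\Pi$.

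By (a), the exponent in (8) is optimal among rules that choose $\Pi$ from $Q^*$, $\mu$ and the reward model. By (b), even a rule that knows the whole model needs a number of cells of order $\varepsilon^{-(n_a-1)/2}$ to reach bias $\varepsilon$. In the same examples, a single cell with $Q_0=Q^*$ has no bias.

## 6 Conclusion and Future Work

With an offset, aggregated NF-MLE attains the minimax rate for a given first-stage Q-function. Without one, the best exponent for Q-based clustering is $2/(n_a+1)$.

Several questions remain open. (i) Unlike the constants in Theorem 2, the constant in Theorem 3 may be exponential in a polynomial of $B$ and $H$. (ii) We have not shown that the remainder $\rho$ is necessary, and we do not claim semiparametric efficiency. (iii) For offset-free aggregation that may also use $P$, we only locate the optimal exponent between $2/(n_a+1)$ and $2/(n_a-1)$. (iv) The method has not been evaluated empirically.

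# Supplements

Throughout, $\chi(t)=e^t-1-t$. This function is convex and nonnegative, and it is comparable to $t^2$ on bounded intervals.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $Q^*-Q_0=\ell+g\circ\Pi+u$. Substituting (2) into (4) gives
$$R_{\theta^*}=\mathbb E[\ell+u(S)-\gamma u(S')\mid Z]+g-\gamma Kg+\log(n_ap_0).$$
By Bayes' rule, $\mathbb E[e^{-\ell}\mid Z]=p_0/p$. This proves the formula for $b$, and Jensen's inequality gives $\iota\ge0$.

Hoeffding's lemma bounds $\iota$ by the second term of (5). The function $u$ integrates to zero against every measure $f(\Pi(s))\mu(ds)$, and $|u|\le\operatorname{osc}_\Pi(V^*-V_0)$. This gives the first term. Finally, $m\iota=\mathbb E\ell-m\log(p/p_0)$, which gives (6). ∎

For a positive distribution $m$ on pairs, with conditional $p$, define $\Phi_m(y)=m[\log(pe^y)-py]$. It is unchanged when a function of cells is added to $y$. Put
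$$F(\theta)=\Phi_m(q^\theta-\log p)=m\log p-L(\theta)\ge0.$$

**Lemma 2.** We have $\Phi_m(y)=\min_tm\chi(y-t)$, where the minimum is over functions of cells. Moreover, $\sqrt{2\Phi_m}$ is 1-Lipschitz in the supremum norm.

**Proof.** The minimum is attained at $t=\log(pe^y)$, which gives the first claim.

In a fixed cell, $D(y)=\log(pe^y)-py$ equals $\mathrm{KL}(p\|\pi)$ for $\pi(a)\propto p(a)e^{y(a)}$. Its gradient $\pi-p$ has $\ell_1$ norm at most $\sqrt{2D(y)}$ by Pinsker's inequality. Its second derivative in a direction $f$ is a variance of $f$, so it is at most $\|f\|_\infty^2$. Hence
$$2D(y+f)\le\big(\sqrt{2D(y)}+\|f\|_\infty\big)^2.$$
Average over cells and apply Minkowski's inequality. ∎

**Proof of Theorem 1.** The function $q^\circ=\log(n_ap)+g$ has $\operatorname{lse}q^\circ=g$, so it solves (3) with reward $R_{\theta^*}-b$. By contraction, $\|q^{\theta^*}-q^\circ\|_\infty\le H\|b\|_\infty$. Since $\Phi_m(q^\circ-\log p)=0$, Lemma 2 gives
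$$\sqrt{2F(\theta^*)}\le H\|b\|_\infty.\tag{9}$$
Assumption 1 gives $C_H|\theta-\tilde\theta|^2\le F(\theta)$ for every $\theta$. Take $\theta=\theta^*$. ∎

## B Proof of Theorem 2

Let $t=\sqrt{\Lambda_0/(NC_{uni})}$. Apply the multiplicative Chernoff bound to the variables $\mathbb 1\{Z=(x,a)\}$ and $\mathbb 1\{X=x\}\pi_0(a|S)$. Outside an event of probability $4n_sn_ae^{-\Lambda_0}$, all their sample means have relative error at most $\sqrt3t\le1/2$. With $\hat p$ the conditional of $\hat m$, we then have
$$m/2\le\hat m\le2m,\qquad|\log(\hat p/p)|\le4t,\qquad|\log(\hat p_0/p_0)|\le4t.$$

The function
$$f_\theta=r_\theta(S,A)-Q_0(S,A)+\gamma V_0(S')+\gamma\operatorname{lse}q^\theta(X')$$
is bounded by $4U$. Apply Hoeffding's inequality conditionally on the $Z_i$. Outside a further event of probability $2n_sn_a|\Theta|e^{-\Lambda_0}$, we get $\|\hat f_\theta-\bar f_\theta\|_\infty\le8Ut$ for all $\theta$. The two failure probabilities sum to at most $\delta$.

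The sample Bellman operator moves $q^\theta$ by $\hat f_\theta-\bar f_\theta+\log(\hat p_0/p_0)$. By contraction,
$$\|(\hat q^\theta-\log\hat p)-(q^\theta-\log p)\|_\infty\le H(8U+4)t+4t\le16HUt=:\eta.$$
The estimator minimizes $\hat F(\theta)=\Phi_{\hat m}(\hat q^\theta-\log\hat p)$. By the first claim of Lemma 2, $\Phi_m$ and $\Phi_{\hat m}$ are within a factor of two. The second claim then gives
$$\sqrt{2F(\hat\theta)}\le\eta+\sqrt{4\hat F(\hat\theta)}\le\eta+\sqrt{4\hat F(\theta^*)}\le3\eta+2\sqrt{2F(\theta^*)}.$$
By Assumption 1, $\sqrt{2C_H}\,|\hat\theta-\theta^*|\le\sqrt{2F(\hat\theta)}+\sqrt{2F(\theta^*)}$. Now apply (9). ∎

## C Proof of Theorem 3

Here $\lesssim$, $O(\cdot)$ and "bounded" refer to constants that depend only on $(B,\gamma,\Omega)$.

Since $Q^*$ and $Q_0$ are bounded, the functions $n_a\pi_0$, $n_ap$, $n_ap_0$ and $n_a\hat p_0$ are bounded above and away from zero. Hence $g$, $b$, $\hat R_\theta$, $q^\theta$ and $\hat q^\theta$ are bounded. So is
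$$\hat b:=\hat R_{\theta^*}-\log(n_ap)-g+\gamma\hat Kg.$$

Let $\hat T=\hat Kp$ and $\hat G=(I-\gamma\hat T)^{-1}$. Note that these use the population policy $p$. Define nonrandom weights $\omega$ and $w$ by
$$\langle\omega,f\rangle=mGf,\qquad\langle w,f\rangle=\langle\psi,Gf\rangle\qquad\text{for all }f.$$
Assumption 4 gives
$$0\le\omega\le\Omega,\qquad|w|\le\Omega\|\psi\|_\infty,\qquad\gamma\,\mathbb P(X'=x)\le\Omega m(x).\tag{10}$$
Since $p\psi=0$, we also have $\langle w,\bar\phi^\top\rangle=J$. Write $\varepsilon_N=\sqrt{\log(2/\delta)/N}$.

### C.1 Technical Lemmas for Theorem 3

We use the following consequence of Theorem 3.4 of Pinelis (1994). Let $W_i$ be independent centered Euclidean vectors with $|W_i|\le M$ and $\sum_i\mathbb E|W_i|^2\le\sigma^2$. Then
$$\mathbb P\Big(\Big|\sum_iW_i\Big|>\sigma\sqrt{2t}+Mt\Big)\le2e^{-t}.\tag{11}$$

**Lemma 3.** With probability at least $1-\delta$, all of the following hold.

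(E1) For every function $f$ of pairs, $|(\hat m-m)f|\lesssim\sqrt\rho\|f\|_2+\rho\|f\|_\infty$.

(E2) $\|\hat b-b\|_2^2+\|\hat\phi-\bar\phi\|_2^2\lesssim\rho$. For $f=\phi$ and for every $f=r_\theta$,
$$\|\hat f-\bar f+\gamma(\hat T-T)G\bar f\|_2^2\lesssim\rho.$$

(E3) For $W\in\{\omega,w\}$ and every function $v$ of cells,
$$|\langle W,\gamma(\hat K-K)v\rangle|\lesssim\sum_x|v(x)|\sqrt{m(x)\Lambda/N}+\rho\|v\|_\infty.$$

(E4) $|(\hat m-m)\psi|+|\langle w,\hat b-b\rangle|\lesssim\varepsilon_N+\rho$.

**Proof.** By (11) with $t=\Lambda$, each pair satisfies $|\hat m(z)-m(z)|\le\sqrt{2m(z)\Lambda/N}+\Lambda/N$. The Cauchy–Schwarz inequality gives (E1).

Let the label $Y$ be either $Z$ or $X$. For now, bars and hats denote averages given $Y$. Call a label $y$ *heavy* if $m(y)\ge8\Lambda/N$, and *light* otherwise. Light labels have total mass at most $8\rho$. By the Chernoff bound, a heavy label is observed $N(y)\ge Nm(y)/2$ times, except with probability $e^{-\Lambda}$.

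Condition on labels $Y_1,\dots,Y_N$ for which this holds at every heavy $y$. The observations remain independent. For a fixed bounded vector-valued $f$, we obtain two bounds.

(a) By (11) with $t=\Lambda$, each heavy $y$ has $|\hat f(y)-\bar f(y)|^2\lesssim\Lambda/(Nm(y))$. Adding the light labels gives $\|\hat f-\bar f\|_2^2\lesssim\rho$.

(b) In $\sum_{y\text{ heavy}}m(y)(\hat f-\bar f)(y)$, each observation has weight $m(y)/N(y)\le2/N$. The total conditional variance is at most $2\mathbb E|f|^2/N$. So the sum is $O\big(\sqrt{t\,\mathbb E|f|^2/N}+t/N\big)$, except with probability $2e^{-t}$.

For (E2), put $f_*=r_{\theta^*}-Q_0+\gamma V_0(S')+\gamma g(X')$ and $\zeta=\hat p_0/p_0-1$. Then
$$\hat b-b=\hat f_*-\bar f_*+\log(1+\zeta).$$
Apply (a) with $Y=X$ to the bounded vector $\big(\sqrt{p(a|X)}\,\pi_0(a|S)/p_0(a|X)\big)_a$. This gives $\|\zeta\|_2^2\lesssim\rho$. Next apply (a) with $Y=Z$ to $f_*$, to $\phi$, and to $f+\gamma(pG\bar f)(X')$. Here $f$ ranges over $\phi$ and the functions $r_\theta$ with $\theta$ in a $(B/N)$-net of $\Theta$, of size at most $(3N)^d$. Lipschitz continuity in $\theta$ extends the last bound to all of $\Theta$.

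For (E3), apply (b) with $Y=Z$ and $t=\Lambda$ to $f_x=\gamma W(Z)\mathbb 1\{X'=x\}$ for each cell $x$. By (10), $\mathbb E|f_x|^2\lesssim m(x)$. Multiply by $v(x)$ and sum over $x$. The light pairs contribute $O(\rho\|v\|_\infty)$ in total.

For (E4), take $t=\log(12/\delta)$ and apply (11) to the $\psi(Z_i)$. Apply (b) to $w(Z)f_*$ with $Y=Z$, and to $\sum_ap(a|X)w(X,a)\pi_0(a|S)/p_0(a|X)$ with $Y=X$. Adding the light labels bounds $\langle w,\hat f_*-\bar f_*\rangle$ and $\langle w,\zeta\rangle$ by $O(\varepsilon_N+\rho)$. Also $\|\log(1+\zeta)-\zeta\|_1\lesssim\|\zeta\|_2^2\lesssim\rho$.

The three events in (E4) fail with total probability at most $\delta/2$. All the others fail with total probability at most $10n_sn_a(3N)^de^{-\Lambda}=\delta/2$. ∎

We work on this event from now on. The next lemma transfers Assumption 4 to the sample, even when some cells are empty.

**Lemma 4.** Every $f\ge0$ satisfies $m\hat Gf\lesssim mf+\rho\|f\|_\infty$. Every vector-valued $f$ satisfies
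$$\|\hat Gf\|_2^2\lesssim\|f\|_2^2+\rho\|f\|_\infty^2.$$
Moreover, $\|\hat G\hat f-G\bar f\|_2^2\lesssim\rho$ for $f=\phi$ and every $f=r_\theta$.

**Proof.** Let $j=\hat Gf\ge0$. Then $(I-\gamma T)j=f+\gamma(\hat K-K)pj$. Pair this identity with $\omega$ and use (E3):
$$mj\le\Omega\,mf+C\sum_xpj(x)\sqrt{m(x)\Lambda/N}+C\rho\|j\|_\infty.$$
We have $C\sqrt{m(x)\Lambda/N}\le m(x)/2+C^2\Lambda/(2N)$ and $\|j\|_\infty\le H\|f\|_\infty$. Absorbing $mj/2$ into the left side proves the first claim.

The second claim follows from the first and Jensen's inequality $|\hat Gf|^2\le H\hat G|f|^2$. The third follows from the second, (E2) and the identity
$$\hat G\hat f-G\bar f=\hat G\big[\hat f-\bar f+\gamma(\hat T-T)G\bar f\big].\qquad∎$$

The last lemma controls the nonlinear Bellman equation through the chain of $p$ alone. Van der Laan and Kallus (2025) prove a related local contraction in an occupancy norm. Measuring error by $\chi$ gives a global bound.

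**Lemma 5.** Let $K'$ be any transition kernel from pairs to cells. If $y=f+\gamma K'\log(pe^y)$, then
$$\chi(y)\le(1-\gamma)(I-\gamma K'p)^{-1}\chi(Hf).$$

**Proof.** The function $t\mapsto\chi(\log t)=t-1-\log t$ is convex, so $\chi(\log(pe^y))\le p\chi(y)$. Write $y=(1-\gamma)Hf+\gamma K'\log(pe^y)$. Convexity of $\chi$ gives
$$\chi(y)\le(1-\gamma)\chi(Hf)+\gamma K'p\chi(y).$$
Iterate this inequality. ∎

### C.2 Proof

Put $\kappa=\|b\|_2^2+\rho$, $\Delta=\hat\theta-\theta^*$ and $\hat b_\theta=\hat b+\hat r_\theta-\hat r_{\theta^*}$. Define the bounded functions
$$y^\theta=\hat q^\theta-\log(n_ap)-g,\qquad v^\theta=\log(pe^{y^\theta}),$$
$$\xi^\theta=y^\theta-v^\theta=\log(\hat\pi^\theta/p),\qquad D^\theta=v^\theta-py^\theta.$$
Since $\operatorname{lse}\hat q^\theta=g+v^\theta$, the sample Bellman equation reads
$$y^\theta=\hat b_\theta+\gamma\hat Kv^\theta.\tag{12}$$
Since $pe^{\xi^\theta}=1$, we have $D^\theta=-p\xi^\theta=p\chi(\xi^\theta)$. Thus $mD^\theta$ is comparable to $\|\xi^\theta\|_2^2$. Also $|v^\theta|\lesssim p|y^\theta|$. Lemma 5, Lemma 4 and (E2) now give
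$$\|y^\theta\|_2^2+\|v^\theta\|_2^2+\|\xi^\theta\|_2^2\lesssim\|\hat b_\theta\|_2^2+\rho\lesssim\kappa+|\theta-\theta^*|^2.\tag{13}$$
From here on, $y,v,\xi,D,\hat\pi$ without superscripts are evaluated at $\hat\theta$.

**Step 1: the fitted policy is close to $p$.** By (E1), for every $\theta$,
$$\hat L(\theta)-\hat m\log p=\hat m\xi^\theta=-mD^\theta+O\big(\sqrt\rho\|\xi^\theta\|_2+\rho\big).$$
At $\theta^*$ this is $O(\kappa)$ by (13). Since $\hat L(\hat\theta)\ge\hat L(\theta^*)$, we get $\|\xi\|_2^2\lesssim\kappa+\sqrt\rho\|\xi\|_2$. Therefore
$$\|\xi\|_2^2+mD+\|D\|_2^2\lesssim\kappa.\tag{14}$$

**Step 2: a preliminary rate.** Substituting $v=py+D$ into (12) gives $y=\hat G\hat b_{\hat\theta}+\hat GD-D$. Hence
$$(I-p)\hat G(\hat r_{\hat\theta}-\hat r_{\theta^*})=(I-p)\big[\xi-\hat G\hat b-\hat GD\big].$$
By Lemma 4, (E2) and (14), it follows that $\|\mathsf A(\bar r_{\hat\theta}-\bar r_{\theta^*})\|_2^2\lesssim\kappa$. Put $\kappa'=\kappa/\lambda$. Assumption 5 and (13) give
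$$|\Delta|^2+\|v\|_2^2\lesssim\kappa'.\tag{15}$$

**Step 3: the score.** By the implicit function theorem, $\dot q=\nabla_\theta\hat q^{\theta}|_{\theta=\hat\theta}$ exists and solves $\dot q=\nabla\hat r_{\hat\theta}+\gamma\hat K\hat\pi\dot q$. It is therefore bounded, and
$$\dot q=\hat G\nabla\hat r_{\hat\theta}+(\hat G-I)\,p[(e^\xi-1)\dot q].$$
Since $|\nabla\hat r_{\hat\theta}-\hat\phi|\le B|\Delta|$, Lemma 4, (14) and (15) give $\|\dot q-G\bar\phi\|_2^2\lesssim\kappa'$.

The score is $\nabla\hat L(\hat\theta)=\nu(\dot q)$, where
$$\nu(f):=\hat m(f-\hat\pi f)=-\langle e^\xi-1,f\rangle+(\hat m-m)(f-\hat\pi f).$$
The functional $\nu$ vanishes on functions of cells. By (E1) and (14), $|\nu(f)|\lesssim\sqrt\kappa\|f\|_2+\rho$ for bounded $f$. Thus $\nu(\dot q)=\nu(\psi)+O(\kappa')$.

Next, $\hat\pi\psi=p[(e^\xi-1)\psi]$ has $L^2$ norm $O(\sqrt\kappa)$, and $e^\xi-1=\xi+O(\xi^2)$. With (E1) and (E4), this gives
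$$\nabla\hat L(\hat\theta)=-\langle\psi,\xi\rangle+O(\varepsilon_N+\kappa').\tag{16}$$

**Step 4: the linear term.** Since $p\psi=0$, we have $\langle\psi,\xi\rangle=\langle\psi,y\rangle=\langle w,(I-\gamma T)y\rangle$. By (12),
$$(I-\gamma T)y=(\hat r_{\hat\theta}-\hat r_{\theta^*})+b+(\hat b-b)+\gamma(\hat K-K)v+\gamma KD.$$
We pair each of the five terms with $w$.

1. The first gives $J\Delta+O(\sqrt\rho|\Delta|+|\Delta|^2)$, by Taylor's theorem and (E2).
2. The second gives $O(\|b\|_1)$, because $w$ is bounded.
3. The third gives $O(\varepsilon_N+\rho)$, by (E4).
4. The fourth gives $O(\sqrt\rho\|v\|_2+\rho)$, by (E3) and the Cauchy–Schwarz inequality.
5. The fifth gives $O(mD)$, by (10).

Together with (14)–(16), this shows that
$$\nabla\hat L(\hat\theta)=-J\Delta+O(\|b\|_1+\varepsilon_N+\kappa').$$
Optimality over the convex set $\Theta$ gives $\nabla\hat L(\hat\theta)^\top\Delta\ge0$. Hence $\Delta^\top J\Delta\lesssim|\Delta|(\|b\|_1+\varepsilon_N+\kappa')$.

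Finally, $\mathsf A(\bar r_{\hat\theta}-\bar r_{\theta^*})=\psi^\top\Delta+O(|\Delta|^2)$. By Assumption 5, (15) and $|\Delta|\le B$,
$$\lambda|\Delta|^2\le2\Delta^\top J\Delta+O(|\Delta|^4)\lesssim|\Delta|\big(\|b\|_1+\varepsilon_N+\kappa/\lambda\big).$$
This proves the first assertion.

**Step 5: Assumption 1 in place of Assumption 5.** Let $b_\theta=b+\bar r_\theta-\bar r_{\theta^*}$ and $t=pGb_\theta$, so that $\mathsf Ab_\theta=b_\theta+\gamma Kt-t$. Then $y'=q^\theta-\log(n_ap)-g-t$ solves
$$y'=\mathsf Ab_\theta+\gamma K\log(pe^{y'}).$$
Lemmas 2 and 5 and Assumption 4 give $F(\theta)\le m\chi(y')\lesssim\|\mathsf Ab_\theta\|_2^2$. Also $\|\mathsf Ab\|_2^2\le H\Omega\|b\|_2^2$. So for some constant $C_1$,
$$C_H|\Delta|^2\le2F(\hat\theta)+2F(\theta^*)\le C_1\big(\|\mathsf A(\bar r_{\hat\theta}-\bar r_{\theta^*})\|_2^2+\|b\|_2^2\big).$$
If $C_H|\Delta|^2\le2C_1\|b\|_2^2$, the second assertion holds. Otherwise the inequality of Assumption 5 holds at $\hat\theta$ with $\lambda=\min\{1,C_H/(2C_1)\}$. Steps 1–4 used that assumption only at $\hat\theta$, and $\|b\|_1+\|b\|_2^2\lesssim\|b\|_2$. ∎

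### C.3 Proof of Proposition 1

We use the projected fixed-point argument of Tsitsiklis and Van Roy (1997). Let $E_n$ be conditional expectation given the $n$th partition. Let $P_*$ be the state transition operator under $\pi^*$. Both are nonexpansive on $L^2(\mu)$.

Let $t$ solve $t=\pi^*\phi+\gamma P_*t$. For the $n$th partition, $t_n=(pG\bar\phi)\circ\Pi$ solves $t_n=E_n(\pi^*\phi+\gamma P_*t_n)$. Thus $\|t_n-t\|\le H\|E_nt-t\|\to0$. By stationarity and martingale convergence,
$$\psi_n=\mathbb E[\phi+\gamma t_n(S')-t_n(S)\mid Z_n]\longrightarrow\mathbb E[\phi+\gamma t(S')-t(S)\mid S,A]$$
in $L^2$. Differentiating (2) shows that the limit is the score of the original choice likelihood. ∎

## D Proof of Theorem 4

**The models.** Let $\mu$ be uniform on the states
$$s=(y,k,\zeta)\in\{\pm1\}\times\{1,\dots,4N^2\}\times\{\pm1\}.$$
The actions are $0$ and $1$. Put $\alpha_0=2/3$, $\alpha_1=1/3$, $\Theta=[-1,1]$, and
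$$Q_1(s,a)=y+\log(2\alpha_a),\qquad r_\theta(s,a)=Q_1(s,a)+\theta a.$$
Then $V_1=y$ and $\pi_1(a|s)=\alpha_a$. The *null model* has $\theta^*=0$ and $P=\mu$, so $Q^*=Q_1$.

For signs $(\sigma_k)$, write $\sigma(s)=\zeta\sigma_k$. The alternatives use kernels
$$P(s'|s,a)=\mu(s')\big[1+y'\,t(s,a)/\gamma-\beta a\,\sigma(s')\big].$$
These satisfy $\gamma\,\mathbb E[y'|s,a]=t(s,a)$ and $\mathbb E[\sigma(S')|s,a]=-\beta a$. Let $c_1=\gamma(1-\gamma)/12$. In each of the following cases, the stated $Q^*$ is verified by substitution in (2).

1. Take $\eta=c_1/\sqrt N$, $\beta=0$, $t=-\eta a$ and $\theta^*=\eta$. Then $Q^*=Q_1$.

2. Take $\eta=c_1e_V$, $\beta=1/2$, $t=\eta\sigma(s)$ and $\theta^*=\gamma\eta/2$. Then $Q^*=Q_1+\eta\sigma(s)$, so $\epsilon_V=2\eta$ and $\epsilon_\pi=0$.

3. Take $\eta=c_1e_\pi$ and $\beta=0$. Define
$$\ell(s,a)=\log\big(1+(2a-1)\eta\sigma(s)/\alpha_a\big),\qquad \iota_a=\mathbb E_\mu\big[e^{\ell(S,a)}\ell(S,a)\big]=\sum_{j\ge1}\frac{(\eta/\alpha_a)^{2j}}{2j(2j-1)}.$$
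Take $t=\ell-\iota_a$ and $\theta^*=\iota_1-\iota_0\ge27\eta^2/8$. Then $Q^*=Q_1+\ell-H\iota_0$ and $V^*=y-H\iota_0$. So $\epsilon_V=0$ and $\epsilon_\pi\le4\eta$.

**The assumptions.** Assumption 3 holds with $B=3$. In every case $|t|\le5\eta\le\gamma/2$, so $0\le P\le2\mu$ and $\Omega=2H$ is valid.

For any $\Pi$ we have $|p(1|x)-1/3|\le\eta$. Since $\phi=a$, the oscillation of $pG\bar\phi$ is at most $2H\eta\le1/2$. From $G\bar\phi=a+\gamma KpG\bar\phi$ we get $G\bar\phi(x,1)-G\bar\phi(x,0)\ge1/2$. Thus $J\ge\min_xp(0|x)p(1|x)/4\ge1/32$.

**Indistinguishability.** In case 1, one observation has $\chi^2$ divergence at most $\eta^2/\gamma^2$ from the null. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$.

In cases 2 and 3, draw the $\sigma_k$ independently and uniformly. The likelihood ratios of one observation against the null are, respectively,
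$$1+y'\eta\sigma(s)/\gamma-a\sigma(s')/2\qquad\text{and}\qquad e^{\ell(s,a)}\big[1+y'(\ell(s,a)-\iota_a)/\gamma\big].$$
Each depends only on $\sigma_k$ and $\sigma_{k'}$, and has mean one over these signs. So the mixture and the null give the same probability to every sample whose $2N$ indices are distinct. Such samples have null probability at least $1-\binom{2N}2/(4N^2)\ge1/2$. The total variation distance is again at most $1/2$.

In each case, let $\theta_1$ be the parameter of the alternative. Any estimator then errs by at least $\theta_1/2$ with probability at least $1/4$, either under the null or under some member of the alternative. Choosing the case with the largest $\theta_1$ proves the theorem. ∎

## E Proof of Theorem 5

**The models.** Let $k=n_a-1$ and $\alpha=1/(20k)$. The actions are $0,\dots,k$. Let $\mu$ be uniform on the states $(y,s_1,\dots,s_k)\in[0,1]\times[\alpha,2\alpha]^k$, and put $s_0=1-\sum_{a\ge1}s_a\in[0.9,0.95]$. Take $\Theta=[-1,1]$ and
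$$r_\theta(s,a)=y+\log(n_as_a)+\theta\,\mathbb 1\{a=0\}.$$
Let $Q$ be the Q-function for $\theta^*=0$ and $P=\mu$. Its policy is $\pi^*(a|s)=s_a$, and its value function is $y$ plus a constant.

Fix $\Pi$, and define
$$u=y-\mathbb E[y|X],\qquad\eta=\mathbb E|u|,\qquad f=\tfrac12\big(\operatorname{sign}u-\mathbb E[\operatorname{sign}u\mid X]\big).$$
Then $|f|\le1$, $\mathbb E[f|X]=0$ and $\mathbb E[fy]=\eta/2$. Let $P^\pm$ draw the next state from $(1\pm f)\mu$ after action $0$, and from $\mu$ otherwise. Set $\theta^\pm=\mp\gamma\eta/2$.

The changes in reward and continuation value cancel, so both models have Q-function $Q$. They have the same $m$ and $R_\theta$, and both have $K(x'|z)=m(x')$. They therefore share $\tilde\theta$, and one of them has error
$$|\tilde\theta|+\gamma\eta/2.\tag{17}$$
Assumptions 3–5 hold with $B=2+\log(20n_a)$, $\Omega=H$ and $\lambda=1/25$, because $\psi=\mathbb 1\{a=0\}-p(0|x)$.

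**The score at zero.** The aggregated continuation value is constant, so
$$\pi^\theta(a|x)\propto p(a|x)\exp\big(\iota(x,a)+\bar u(x,a)+\theta\mathbb 1\{a=0\}\big).$$
We have $L'(\theta)=\sum_xm(x)[p(0|x)-\pi^\theta(0|x)]$, with $|L'|\le1$ and $|L''|\le1/4$. Either $|\tilde\theta|=1$ or $L'(\tilde\theta)=0$. In both cases $|\tilde\theta|\ge|L'(0)|$.

Since $s_a/p(a|x)\le2$, we have $|\bar u(x,a)|\le2\mathbb E[|u|\mid X=x]$. So deleting $\bar u$ from the exponent changes $L'(0)$ by at most $2\eta$.

Let $v_x=\sum_{a\ge1}\operatorname{Var}(s_a\mid X=x)\le1$. The quantity $p(a|x)\iota(x,a)$ is the Jensen gap of $t\log t$ for $s_a$ given $X=x$. The second derivative of $t\log t$ is $1/t$, so
$$\sum_{a\ge1}p(a|x)\iota(x,a)\ge\frac{v_x}{4\alpha}=5kv_x,\qquad\iota(x,0)\le\operatorname{Var}(s_0\mid X=x)\le kv_x.$$
Using $e^t\ge1+t$, we obtain
$$W_x:=\sum_ap(a|x)e^{\iota(x,a)-\iota(x,0)}\ge1+v_x.$$
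With $\bar u$ deleted, the bracket in $L'(0)$ equals $p(0|x)(1-1/W_x)\ge v_x/3$. Writing $v=\sum_xm(x)v_x$, we conclude that
$$|\tilde\theta|\ge v/3-2\eta.\tag{18}$$
The error (17) is thus at least $\frac\gamma8(v/3-2\eta)+\gamma\eta/2\ge\gamma(v+\eta)/24$.

**A volume bound.** The sum $v+\eta$ is the mean of
$$|y-\mathbb E[y|X]|+\sum_{a\ge1}\big(s_a-\mathbb E[s_a|X]\big)^2.$$
Within one cell, the set where this quantity is at most $t$ has mass at most $2t(2\sqrt t/\alpha)^k$. Choose $t$ so that $n_s$ times this bound equals $1/2$. Then
$$v+\eta\ge t/2\ge\tfrac18\alpha^2n_s^{-2/(k+2)},$$
which proves (a).

For (b), delete the coordinate $y$ from the state and the reward, and take $\theta^*=0$ and $P=\mu$. This model does not depend on $\Pi$, and (18) holds with $\eta=0$. The volume bound per cell becomes $(2\sqrt t/\alpha)^k$, which gives $v\ge\frac1{32}\alpha^2n_s^{-2/k}$. ∎
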